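# UNIQUENESS OF BOX-SPARSE DECOMPOSITIONS: SPARKS ADD IN THE WORST CASE AND MULTIPLY FOR RANDOM DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The 2D Uniqueness Theorem of Ghaffari, Babaie-Zadeh and Jutten asserts that a matrix $\mathbf S$ occupying fewer than $\mathrm{spark}(\mathbf A)/2$ rows and $\mathrm{spark}(\mathbf B)/2$ columns is the unique sparsest solution of $\mathbf X=\mathbf A\mathbf S\mathbf B^T$. We show that this is false, and we find its exact range of validity. Such a matrix is the unique sparsest solution for all dictionaries with the given sparks if and only if $\|\mathbf S\|_0+\operatorname{rank}\mathbf S<\mathrm{spark}(\mathbf A)+\mathrm{spark}(\mathbf B)-2$. In every dimension, we determine exactly the box sizes for which the sparks alone guarantee uniqueness.

We then consider dictionaries whose columns are independent and avoid each fixed hyperplane almost surely. For these, the original assertion holds with probability one, in every dimension and at every redundancy. It even extends from boxes to hierarchical supports, with an optimal margin between $\mathbf S$ and all other solutions.

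**Index Terms:** Sparse decomposition, separable dictionary, spark, Kronecker product, hierarchical sparsity.

## 1. INTRODUCTION

A separable dictionary for $D$-dimensional signals is built from real matrices $\mathbf A_t\in\mathbb R^{n_t\times m_t}$ with $m_t>n_t$, one for each *mode* $t\in[D]=\{1,\dots,D\}$. Let $\mathbf a_{t,i}\ne\mathbf 0$ be the columns of $\mathbf A_t$. Each multi-index $e=(e_1,\dots,e_D)$ gives an atom, and each coefficient array $\mathbf S$ gives a signal:

$$\varphi_e=\mathbf a_{1,e_1}\otimes\cdots\otimes\mathbf a_{D,e_D},\qquad \Phi(\mathbf S)=\sum_e S_e\,\varphi_e .$$

For $D=2$ this reads $\Phi(\mathbf S)=\mathbf A_1\mathbf S\mathbf A_2^T$. We write $\|\mathbf S\|_0$ for the number of nonzero entries. We call $\mathbf S$ *uniquely sparsest* if every $\mathbf S'\neq\mathbf S$ with $\Phi(\mathbf S')=\Phi(\mathbf S)$ has $\|\mathbf S'\|_0>\|\mathbf S\|_0$.

Let $\alpha_t=\mathrm{spark}(\mathbf A_t)$ be the size of a smallest dependent set of columns. For $D=1$, the condition $2\|\mathbf S\|_0<\alpha_1$ makes $\mathbf S$ uniquely sparsest [2]. For larger $D$ the same criterion is weak, because the product dictionary has spark only $\min_t\alpha_t$ [3].

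Ghaffari, Babaie-Zadeh and Jutten [1] proposed to use the shape of the support. A *box* of size $k_1\times\cdots\times k_D$ is a set $I_1\times\cdots\times I_D$ with $|I_t|=k_t\geq1$. Their Theorem 2 states that, for $D=2$, a matrix supported in a box with $2k_t<\alpha_t$ is uniquely sparsest. This would allow about $\alpha_1\alpha_2/4$ nonzero entries. Their proof correctly shows that no second solution lies in such a box. It does not treat a competitor whose few entries are scattered over many rows and columns. Two questions therefore remain:

1. For which boxes do the sparks alone guarantee uniqueness?
2. Is the assertion true for random dictionaries, such as those in the experiments of [1]?

We answer both in every dimension. For $\tau\subseteq[D]$, put

$$L(\tau)=2+\sum_{t\in\tau}(\alpha_t-2).$$

Theorem 1 shows that, for $k_t<\alpha_t$ and with no restriction on the numbers of columns, the answer to the first question is exactly

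$$\prod_{t\in\tau}k_t+\min_{t\in\tau}k_t<L(\tau)\qquad\text{for every nonempty }\tau\subseteq[D].\tag{1}$$

Singletons $\tau$ give the conditions $2k_t<\alpha_t$ of [1]. The remaining conditions keep the volume of the box below the *sum* of the sparks. For $D=2$, Theorem 2 decides the question for each individual matrix in a box with $2k_t<\alpha_t$.

Theorem 3 concerns independent random columns that avoid each fixed hyperplane almost surely. Here the singleton conditions suffice, so the guaranteed volume is about $2^{-D}$ times the *product* of the sparks.

Earlier results on structured supports are of a different kind. The guarantees of Caiafa and Cichocki [4] for boxes depend on mutual coherence. Those of Roth et al. [5] give recovery within the class of hierarchically sparse signals, whereas our competitor is unrestricted.

The closest work on random factors is in coding theory, where $\ker\Phi$ is a dual tensor code. Kalachev and Panteleev proved product expansion for two random codes [6], and for any number of random codes over large fields [7]; see also [8]. Their bounds constrain the sparse elements of $\ker\Phi$. However, they lose constants that depend on $D$ and on the ratios $n_t/m_t$, and a threshold of exactly half the spark permits no such loss. Linear independence of generic product atoms is studied in [9, 10], and random erasure patterns in [11]. In those problems the support is known.

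We borrow two ingredients. The lower bound in Section 2 uses the splitting theorem of Lovitz and Petrov [12]. The counterexamples start from a classical Vandermonde relation, of the kind Derksen [13] used to show that Kruskal's inequality is sharp. For $D=2$, such diagonal relations are also known to obstruct product expansion [6, Remark 2].

Section 2 treats arbitrary dictionaries and Section 3 treats random ones. Section 4 gives explicit examples.

## 2. UNIQUENESS FROM THE SPARKS ALONE

A set of multi-indices is called dependent if its atoms are linearly dependent. A *circuit* is a minimal dependent set. For a set $T$ of multi-indices and $\sigma\subseteq[D]$, let $T_\sigma$ be the set of distinct restrictions of its elements to the coordinates in $\sigma$. Dependence of $T_\sigma$ refers to the separable dictionary built from $(\mathbf A_t)_{t\in\sigma}$. For nonempty $T$ we have $|T_\emptyset|=1$. Note that a box with all $k_t<\alpha_t$ is independent.

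We use the following published result.

**Splitting theorem** [12]. *Consider a finite family of at least two nonzero product tensors, and let $d_t$ be the dimension of the span of their $t$-th factors. If the family spans a space of dimension at most $\sum_t(d_t-1)$, then it can be partitioned into two nonempty parts whose spans meet only in $\mathbf 0$.*

A circuit $Q$ has no such partition, and it spans a space of dimension $|Q|-1$. Hence

$$|Q|\ge 2+\sum_t(d_t-1).\tag{2}$$

With a single mode, (2) holds trivially.

**Lemma 1.** *Suppose that for each $t$, every set of fewer than $\beta_t$ columns of $\mathbf A_t$ is independent, where $\beta_t\ge2$. Let $Q$ be a circuit, and let $\tau$ be the set of coordinates that are not constant on $Q$. Then $\tau\neq\emptyset$, and every $T\supseteq Q$ satisfies*

$$|T|\ \ge\ |T_{[D]\setminus\tau}|+1+\sum_{t\in\tau}(\beta_t-2).\tag{3}$$

*Proof.* The atoms are nonzero, so $|Q|\ge2$ and $\tau\ne\emptyset$. Let $t\in\tau$. Suppose the distinct columns of $\mathbf A_t$ used by $Q$ were independent. Then the relation on $Q$ would hold separately for each value of the $t$-th coordinate, contradicting minimality. These columns are thus dependent, so $d_t\ge\beta_t-1$. By (2), $|Q|\ge2+\sum_{t\in\tau}(\beta_t-2)$.

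Deleting the coordinates in $\tau$ maps all of $Q$ to one point. Therefore $|T|\ge|T_{[D]\setminus\tau}|+|Q|-1$, which gives (3). $\square$

The next lemma supplies circuits in every proper projection of a competitor.

**Lemma 2.** *Let $D\ge2$, and let $I$ be a box with all $k_t<\alpha_t$. Assume that, for every nonempty proper $\sigma\subset[D]$, all arrays supported in $I_\sigma$ are uniquely sparsest for $(\mathbf A_t)_{t\in\sigma}$. Let $\mathbf S$ be supported in $I$. Suppose that $\mathbf S'\ne\mathbf S$ is a sparsest representation of $\Phi(\mathbf S)$, with support $T$. Then $T_\sigma$ is dependent for every nonempty proper $\sigma$.*

*Proof.* Suppose that $T_\sigma$ is independent, and put $\bar\sigma=[D]\setminus\sigma$. Group the terms of $\mathbf S'$ by their coordinates in $\sigma$:

$$\Phi(\mathbf S)=\sum_{p\in T_\sigma}\varphi_p\otimes\mathbf Y_p,\qquad \mathbf Y_p=\sum_q S'_{p,q}\,\varphi_q .$$

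Fix $p\in T_\sigma$. To the modes in $\sigma$, apply a linear functional that equals $1$ on $\varphi_p$ and $0$ on the other atoms of $T_\sigma$. Since $\mathbf S$ is supported in $I$, this shows that $\mathbf Y_p$ has a representation supported in $I_{\bar\sigma}$. By assumption, that representation is uniquely sparsest.

The slice $(S'_{p,q})_q$ is also a sparsest representation of $\mathbf Y_p$, since otherwise we could replace it and make $\mathbf S'$ sparser. The two representations therefore coincide. As $p$ was arbitrary, $T_{\bar\sigma}\subseteq I_{\bar\sigma}$.

In particular, $T_{\bar\sigma}$ is independent. The same argument with $\sigma$ and $\bar\sigma$ exchanged gives $T_\sigma\subseteq I_\sigma$. Thus $T\subseteq I$, and the independence of $I$ forces $\mathbf S'=\mathbf S$, a contradiction. $\square$

We now construct the competitors. The idea is to turn a few terms of a diagonal relation into a dense box by changes of basis that preserve the sparks.

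**Lemma 3.** *Let $D\ge2$ and $1\le r\le k_t<\alpha_t$ for all $t$, and put $N=L([D])-r$. Let*

$$\mathbf S=\sum_{\ell=1}^r\mathbf g_{1,\ell}\otimes\cdots\otimes\mathbf g_{D,\ell},$$

*where $\mathbf g_{t,1},\dots,\mathbf g_{t,r}\in\mathbb R^{k_t}$ are independent for each $t$. Take any $m_t\ge k_t+N$, and pad $\mathbf S$ with zeros to size $m_1\times\cdots\times m_D$. Then there are matrices $\mathbf A_t\in\mathbb R^{(\alpha_t-1)\times m_t}$ of spark $\alpha_t$ for which $\Phi(\mathbf S)$ has a representation with exactly $N$ nonzero entries, all outside the box $[k_1]\times\cdots\times[k_D]$.*

*Proof.* Write $L=L([D])$, $n_t=\alpha_t-1$ and $\mathbf v_t(z)=(1,z,\dots,z^{n_t-1})^T$. Since $L\ge\alpha_t$, we have $N\ge1$ and $m_t\ge L>n_t$.

Choose distinct reals $z_1,\dots,z_L$, and put $c_\ell=\prod_{j\ne\ell}(z_\ell-z_j)^{-1}$. Lagrange interpolation gives $\sum_\ell c_\ell z_\ell^d=0$ for $0\le d\le L-2$. Because $L-2=\sum_t(n_t-1)$, it follows that

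$$\sum_{\ell=1}^L c_\ell\,\mathbf v_1(z_\ell)\otimes\cdots\otimes\mathbf v_D(z_\ell)=\mathbf 0.\tag{4}$$

Let $[\mathbf V_t,\mathbf W_t]$ be an $n_t\times m_t$ Vandermonde matrix with distinct nodes. We take $\mathbf V_t$ to have $k_t$ columns, the first $r$ with nodes $z_1,\dots,z_r$. The first $N$ nodes of $\mathbf W_t$ are $z_{r+1},\dots,z_L$.

Let $\boldsymbol\delta_\ell$ denote the standard basis vectors. Choose invertible $k_t\times k_t$ matrices $\mathbf G_t$ such that, for $\ell\le r$,

$$\mathbf G_t\mathbf g_{t,\ell}=\boldsymbol\delta_\ell\quad(t<D),\qquad \mathbf G_D\mathbf g_{D,\ell}=-c_\ell\boldsymbol\delta_\ell .$$

For nonzero parameters $u_1,u_2,\dots$, let $\boldsymbol\Lambda_t=\operatorname{diag}(u_1,\dots,u_{k_t})$ for $t<D$, and let $\boldsymbol\Lambda_D=\operatorname{diag}(u_1^{1-D},\dots,u_{k_D}^{1-D})$. Set

$$\mathbf A_t=[\mathbf V_t\boldsymbol\Lambda_t\mathbf G_t,\ \mathbf W_t].$$

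The parameters cancel in $\Phi(\mathbf S)$, which equals minus the sum of the first $r$ terms of (4). It therefore equals the sum of the last $N$ terms. This is the required representation.

It remains to choose the parameters so that all maximal minors of each $\mathbf A_t$ are nonzero. Consider the minor with columns $J$ from the first block and $K$ from the second. By the Cauchy–Binet formula, it equals

$$\sum_{J'\subseteq[k_t],\ |J'|=|J|}\det\big[(\mathbf V_t)_{J'},(\mathbf W_t)_K\big]\ \det\big((\mathbf G_t)_{J',J}\big)\prod_{i\in J'}(\boldsymbol\Lambda_t)_{ii}.$$

Every Vandermonde determinant here is nonzero. At least one of the minors of $\mathbf G_t$ is nonzero, since its columns in $J$ are independent. Different sets $J'$ give different monomials in the $u_i$, because $D\geq2$. So the expression is a nonzero Laurent polynomial. There are finitely many minors, and some choice of the parameters makes all of them nonzero. $\square$

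**Theorem 1 (Boxes in any dimension).** *Let $1\le k_t<\alpha_t$ be integers for $t\in[D]$. The following are equivalent.*

*(a) For all dictionaries with sparks $\alpha_1,\dots,\alpha_D$, every array supported in a box of size $k_1\times\cdots\times k_D$ is uniquely sparsest.*

*(b) Condition (1) holds.*

*Proof.* (b)⇒(a). We use induction on $D$. For $D=1$, a distinct solution with at most $k_1$ entries would give a relation on at most $2k_1<\alpha_1$ columns, which is impossible.

Let $D\ge2$. Suppose that $\mathbf S$ is supported in the box $I$ and is not uniquely sparsest. Then there is a sparsest solution $\mathbf S'\ne\mathbf S$, and its support $T$ satisfies $|T|\le\prod_tk_t$. By induction, Lemma 2 applies.

We first claim that

$$|T_\sigma|\ge L(\sigma)-1\qquad\text{for every proper }\sigma\subset[D].\tag{5}$$

This is true for $\sigma=\emptyset$. For nonempty $\sigma$, Lemma 2 gives a circuit in $T_\sigma$. Applying Lemma 1 to the modes in $\sigma$, we get a nonempty $\tau\subseteq\sigma$ with

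$$|T_\sigma|\ge|T_{\sigma\setminus\tau}|+\sum_{t\in\tau}(\alpha_t-2).$$

Induction on $|\sigma|$ proves (5).

Number the modes so that $k_1=\min_tk_t$. Pass to the quotient of $\mathbb R^{n_1}$ by the span of the columns in $I_1$, and discard those columns. Every set of fewer than $\alpha_1-k_1$ remaining columns is independent in the quotient. Also $\alpha_1-k_1\ge2$, because $2k_1<\alpha_1$.

The signal $\Phi(\mathbf S)$ becomes zero in this quotient. Since $T_{\{1\}}$ is dependent, it is not contained in $I_1$. Hence $\{e\in T:e_1\notin I_1\}$ is nonempty, and $\mathbf S'$ gives a nontrivial relation among its quotient atoms. Choose a circuit $Q$ of the quotient dictionary in this set, and let $\tau\neq\emptyset$ be its set of nonconstant coordinates.

Lemma 1, applied to $Q$ itself in the quotient dictionary, gives $|Q|\ge L(\tau)-k_1$. Deleting the coordinates in $\tau$ maps $Q$ to one point, so (5) yields

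$$|T|\ \ge\ |T_{[D]\setminus\tau}|+|Q|-1\ \ge\ L([D]\setminus\tau)+L(\tau)-k_1-2\ =\ L([D])-k_1 .$$

By (1), the right side exceeds $\prod_tk_t$. This is a contradiction.

(a)⇒(b). Suppose that (1) fails for some $\tau$. It suffices to give a counterexample using the modes in $\tau$, since we can fix one index in each remaining mode.

If $\tau=\{t\}$, then $2k_t\ge\alpha_t$. Split a relation on $\alpha_t$ columns into $k_t$ terms and $\alpha_t-k_t\le k_t$ terms. The first part is not uniquely sparsest.

If $|\tau|\ge2$, apply Lemma 3 with $r=\min_{t\in\tau}k_t$, choosing all the vectors $\mathbf g_{t,\ell}$ with positive entries. Then $\mathbf S$ has $\prod_{t\in\tau}k_t$ nonzero entries. Its competitor has $L(\tau)-r\le\prod_{t\in\tau}k_t$. $\square$

In two dimensions we can say precisely which matrices satisfy the conclusion of [1, Theorem 2].

**Theorem 2 (Individual matrices).** *Let $\mathbf S$ be a nonzero $k_1\times k_2$ matrix, padded with zeros, and let $2k_t<\alpha_t$ for $t=1,2$. Then $\mathbf S$ is uniquely sparsest for all dictionaries with sparks $\alpha_1,\alpha_2$ if and only if*

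$$\|\mathbf S\|_0+\operatorname{rank}\mathbf S<\alpha_1+\alpha_2-2.\tag{6}$$

*Proof.* Suppose that $\mathbf S'\ne\mathbf S$ is a sparsest solution, with support $T$. The hypothesis of Lemma 2 holds by the one-dimensional criterion. So the columns of $\mathbf A_t$ used by $T$ are dependent, and they span at least $\alpha_t-1$ dimensions.

Write $\Phi(\mathbf S')=\mathbf C_1\boldsymbol\Delta\mathbf C_2^T$. Here $\mathbf C_t$ has one column $\mathbf a_{t,e_t}$ for each $e\in T$, and $\boldsymbol\Delta$ is the invertible diagonal matrix of coefficients. Sylvester's rank inequality gives

$$\operatorname{rank}\mathbf S\ \ge\ \operatorname{rank}\Phi(\mathbf S')\ \ge\ (\alpha_1-1)+(\alpha_2-1)-|T|.$$

Since $|T|\le\|\mathbf S\|_0$, condition (6) fails.

Conversely, suppose that (6) fails. Apply Lemma 3 to a rank factorization of $\mathbf S$. The resulting competitor has $\alpha_1+\alpha_2-2-\operatorname{rank}\mathbf S\le\|\mathbf S\|_0$ nonzero entries. $\square$

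## 3. UNIQUENESS FOR RANDOM DICTIONARIES

The dictionaries in Lemma 3 are carefully matched to one another. We now show that independence removes the obstruction entirely. Our only assumption is the following.

**(R)** All columns of $\mathbf A_1,\dots,\mathbf A_D$ are mutually independent random vectors, and each lies in any fixed proper linear subspace with probability zero.

Gaussian matrices satisfy (R). So do Vandermonde matrices with independent, continuously distributed nodes. Under (R), we have $\alpha_t=n_t+1$ almost surely, and in this section $\alpha_t$ denotes that number.

The main step is to show that every nonzero entry of a relation forces many others, when these are counted with suitable weights. Let $I$ be a box with sides $k_t\le n_t$, and let $e\in I$. Give each multi-index $f$ the weight

$$w_{e,I}(f)=\prod_{t=1}^Dw_t,\qquad
w_t=\begin{cases}1,&f_t=e_t,\\ 0,&f_t\in I_t\setminus\{e_t\},\\ 1/(\alpha_t-k_t),&f_t\notin I_t.\end{cases}\tag{7}$$

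**Lemma 4.** *Under (R), the following holds almost surely. For every $\mathbf Z$ with $\Phi(\mathbf Z)=\mathbf 0$, every $e\in\operatorname{supp}\mathbf Z$, and every box $I\ni e$ with sides $k_t\le n_t$,*

$$\sum_{f\in\operatorname{supp}\mathbf Z,\ f\ne e}w_{e,I}(f)\ \ge\ 1.\tag{8}$$

*Proof.* Fix $e$, $I$, and a set $F$ of multi-indices with $e\notin F$ and $\sum_{f\in F}w_{e,I}(f)<1$. There are finitely many such triples. It therefore suffices to show that, almost surely, $\varphi_e$ is not in the span of the atoms of $F$. As in the polynomial method, we find a separating form by counting parameters.

Condition on all columns except the $D$ columns $\mathbf x_t=\mathbf a_{t,e_t}$. Put $h_t=\alpha_t-k_t=n_t-(k_t-1)$. Choose a subspace $H_t\subseteq\mathbb R^{n_t}$ of dimension $h_t$ orthogonal to the columns indexed by $I_t\setminus\{e_t\}$. We look for a tensor

$$\mathbf M\in H_1\otimes\cdots\otimes H_D .$$

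Any such tensor is orthogonal to all atoms of weight zero.

For each $f\in F$ of positive weight, contract $\mathbf M$ with the vectors $\mathbf a_{t,f_t}$ in all modes where $f_t\ne e_t$, and require the result to vanish. This result lies in $\bigotimes_{t:f_t=e_t}H_t$. The requirement thus consists of

$$\prod_{t:f_t=e_t}h_t=w_{e,I}(f)\prod_{t=1}^Dh_t$$

homogeneous linear equations, none of which involves the $\mathbf x_t$.

In total there are fewer than $\prod_th_t$ equations. So there is a nonzero solution $\mathbf M$ that depends only on the conditioned columns. It satisfies $\langle\mathbf M,\varphi_f\rangle=0$ for all $f\in F$, whatever the $\mathbf x_t$ are.

The vectors whose contraction with $\mathbf M$ in the first mode vanishes form a proper subspace. By (R), $\mathbf x_1$ avoids it almost surely. Repeating this argument for $\mathbf x_2,\dots,\mathbf x_D$ shows that $\langle\mathbf M,\varphi_e\rangle\neq0$ almost surely. Hence $\varphi_e$ is outside the span of the atoms of $F$. $\square$

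The box in Lemma 4 may vary with $e$. This lets us treat the hierarchical supports considered in [5]. Call a set $\Omega$ of multi-indices a *$(k_1,\dots,k_D)$-tree* if its first coordinate takes exactly $k_1$ values and, for each prefix $(e_1,\dots,e_{t-1})$ occurring in $\Omega$, the next coordinate takes exactly $k_t$ values.

Every box is a tree. For $D=2$, a matrix is supported in a tree when it has at most $k_1$ nonzero rows, each with at most $k_2$ nonzero entries. Different rows may use different columns.

**Theorem 3 (Random dictionaries).** *Under (R), the following holds almost surely. Let $k_t\geq1$ satisfy $2k_t<\alpha_t$ for all $t$, and put $\gamma=\max_tk_t/\alpha_t<1/2$. For every $\mathbf S$ supported in a $(k_1,\dots,k_D)$-tree, and every $\mathbf S'$ with $\Phi(\mathbf S')=\Phi(\mathbf S)$,*

$$\|\mathbf S'\|_0-\|\mathbf S\|_0\ \ge\ (1-2\gamma)\,\|\mathbf S'-\mathbf S\|_0 .\tag{9}$$

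*In particular, all such $\mathbf S$ are uniquely sparsest.*

*Proof.* Work on the event of Lemma 4, and let $\Omega$ be a tree containing the support of $\mathbf S$. Put

$$\theta_t=\frac{k_t}{\alpha_t-k_t},\qquad\theta=\max_t\theta_t=\frac{\gamma}{1-\gamma}<1.$$

For $e\in\Omega$, let $I_t(e)$ be the set of $k_t$ values that follow the prefix $(e_1,\dots,e_{t-1})$ in $\Omega$. Write $w_e$ for the weight (7) with the box $I_1(e)\times\cdots\times I_D(e)$.

If $f\in\Omega$ and $f\ne e$, then $w_e(f)=0$. Indeed, at the first coordinate $t$ where they differ, $f_t\in I_t(e)\setminus\{e_t\}$.

If $f\notin\Omega$, we claim that

$$\sum_{e\in\Omega}w_e(f)\le\theta.\tag{10}$$

View the prefixes of $\Omega$ as the nodes of a rooted tree. For fixed $f$, the $t$-th factor of $w_e(f)$ depends only on $(e_1,\dots,e_t)$, so we attach it to the edge entering that node. The sum in (10) is then the sum, over all paths from the root to a leaf, of the product of the edge factors.

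At a node of depth $t-1$ there are two cases:

- If $f_t$ is one of the values following the node, that edge has factor $1$ and the others have factor $0$.
- Otherwise, the factors on the outgoing edges sum to $\theta_t$.

By induction from the leaves, the path sum below any node is at most $1$. Now follow $f$ from the root. As long as its prefix is in the tree, only that branch contributes, with factor $1$. At the first coordinate $t$ where $f$ leaves the tree, the remaining path sum is at most $\theta_t$. This proves (10).

Let $\mathbf Z=\mathbf S'-\mathbf S$. Let $P$ and $T$ be the parts of its support inside and outside $\Omega$. Summing (8) over $e\in P$ gives

$$|P|\ \le\ \sum_{e\in P}\sum_{f\in T}w_e(f)\ \le\ \theta\,|T|.$$

Equivalently, $|P|\le\gamma\|\mathbf Z\|_0$. The array $\mathbf S'$ has $|T|$ nonzero entries outside $\Omega$ and at least $\|\mathbf S\|_0-|P|$ inside. Therefore

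$$\|\mathbf S'\|_0-\|\mathbf S\|_0\ \ge\ |T|-|P|\ =\ \|\mathbf Z\|_0-2|P|\ \ge\ (1-2\gamma)\|\mathbf Z\|_0.\qquad\square$$

The last step is the usual null space argument [14]. The theorem places no upper bound on the $m_t$, and $\mathbf S$ may be chosen after the dictionaries are drawn. It is sharp in the following respects.

- **The condition $2k_t<\alpha_t$ is necessary.** The singleton counterexample in Theorem 1 exists for every dictionary.
- **The constant in (9) is optimal.** Choose $t$ with $k_t/\alpha_t=\gamma$, and take a relation with $\alpha_t$ terms along a line in mode $t$. Splitting it into $k_t$ and $\alpha_t-k_t$ terms gives equality.
- **Sparse rows and columns cannot replace the tree condition.** Let $D=2$ and $\alpha_t=2k_t+1$. Choose $\mathbf x\in\ker\mathbf A_1$ and $\mathbf y\in\ker\mathbf A_2$ with $\alpha_1$ and $\alpha_2$ nonzero entries, scaled so that $x_i=y_j=1$ for some $i,j$. The relation $\mathbf x\boldsymbol\delta_j^T-\boldsymbol\delta_i\mathbf y^T$ has $2k_1$ nonzero entries in column $j$ and $2k_2$ in row $i$, with none at their intersection. Let $\mathbf S$ keep half of each group. Every column of $\mathbf S$ has at most $k_1$ nonzero entries, and every row at most $k_2$. Yet the other half, negated, is an equally sparse solution.

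## 4. EXAMPLES

**An integer counterexample.** Let $\mathbf v(z)=(1,z,\dots,z^7)^T$. Take $\mathbf A_1=\mathbf A_2=[\mathbf a_0,\dots,\mathbf a_{15}]$, where

$$\mathbf a_i=\mathbf v(i-1)+\mathbf v(i)\quad(i=1,2,3),\qquad \mathbf a_i=\mathbf v(i)\quad\text{otherwise}.$$

Each maximal minor expands into Vandermonde determinants with nondecreasing nodes. All of these are nonnegative, and at least one is positive. Both sparks therefore equal $9$.

Put $c_z=(-1)^z\binom{15}{z}$, so that $\sum_{z=0}^{15}c_z\mathbf v(z)\mathbf v(z)^T=\mathbf 0$. Substitute $\mathbf v(z)=\sum_{i\le z}(-1)^{z-i}\mathbf a_i$ for $z\le3$. This gives

$$[\mathbf a_0,\dots,\mathbf a_3]
\begin{pmatrix}364&-365&350&-455\\-365&365&-350&455\\350&-350&350&-455\\-455&455&-455&455\end{pmatrix}
[\mathbf a_0,\dots,\mathbf a_3]^T=\sum_{z=4}^{15}c_z\,\mathbf a_z\mathbf a_z^T .$$

The left side occupies $4<9/2$ rows and columns, so it meets the hypothesis of [1, Theorem 2]. It uses $16$ atoms, while the right side uses $12$.

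**The sizes used in [1].** The experiments there use dictionaries of sizes $40\times100$ and $50\times100$, with sparks $41$ and $51$. The stated theorem would cover boxes of size $20\times25$.

Here $L(\{1,2\})=90$. By Theorem 1 and Lemma 3, the largest square box that is safe for all such dictionaries is $8\times8$. Lemma 3 also gives dictionaries of exactly these sizes for which a $20\times25$ matrix with $500$ nonzero entries has a competitor with only $70$.

For independent Gaussian dictionaries, Theorem 3 applies. Almost surely, every matrix with at most $20$ nonzero rows and at most $25$ nonzero entries per row is uniquely sparsest.

**Cubes.** Fix $D\ge2$, let all sparks equal $\alpha$, and consider cubes of side $k$. Condition (1) becomes $k^d+k<d(\alpha-2)+2$ for $1\le d\le D$. As $\alpha\to\infty$, the largest side guaranteed by the sparks is therefore $(1+o(1))(D\alpha)^{1/D}$. Under (R), the largest side is almost surely $\lfloor(\alpha-1)/2\rfloor$.

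## 5. CONCLUSION

We determined exactly when the sparks of a separable dictionary make all arrays in a box uniquely sparsest. The answer is additive in the sparks, so the product guarantee stated in [1] fails in general. Under the random model (R), that guarantee holds in every dimension, extends to hierarchical supports, and has the optimal margin (9).

These results concern exact uniqueness. They give neither an efficient algorithm nor a bound on sensitivity to noise. We also leave open whether the assertion of [1] holds when one dictionary is random and the other is arbitrary.
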